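# Measuring Feature Heterogeneity in Federated Learning Can Take More Rounds than Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Client selection speeds up federated learning by leaving out slow clients whose data resemble those of fast ones. Recent schemes base this decision on feature heterogeneity, a normalized operator-norm distance between the clients' $d\times d$ covariance matrices, which the server obtains in a warm-up phase. We determine the cost of this phase for protocols with arbitrary messages. With $b$ bits per client per round, estimating the heterogeneity of two well-conditioned clients to constant accuracy takes $\Theta(\log(d^2/b))$ rounds, for all $b$ from order $d\log d$ up to $d^2/2$. A constant number of rounds therefore requires messages of the order of the covariance matrix. With model-sized messages, $\Theta(\log d)$ rounds are needed, whereas training on all clients to accuracy $\epsilon$ takes $O(\log(1/\epsilon))$. The lower bound holds even for the one-bit decision of whether to drop the slow client. It also gives a pass–memory lower bound for estimating the top eigenvalue of a data stream.

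## 1 Introduction

In federated learning (FL), a server fits one model to data held by many clients, and a synchronous round lasts as long as its slowest participant. Client selection saves time by omitting slow clients when faster ones can stand in for them. Harshvardhan, Yu, Rosing and Mazumdar [1] made this trade-off quantitative. For linear regression with client covariances $A_1,\dots,A_m$ and average $A$, both of their selection schemes are driven by the *feature heterogeneity*

$$B_{ij}=\|(A_i-A_j)A^{-1}\|.$$

The server must learn these numbers before it can select anyone. In [1] this warm-up takes one round, which is a main advantage claimed over earlier schemes. However, in that round each client supplies a $d\times d$ matrix, while a training round carries a vector of length $d$. This leads to our question:

*How many rounds does it take to measure feature heterogeneity when messages are shorter than a covariance matrix?*

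The power method needs about $\log d$ rounds, but it finds a whole direction in which the clients differ. Selection needs only a number, or even a single bit, so one might hope to do better with hashing or nonlinear sketches. We show that no choice of messages saves more than a constant factor in rounds.

### 1.1 Main Contributions

**Tight Trade-off.** Consider two clients with $I\preceq A_i\preceq 8I$. Every $R$-round protocol that distinguishes $B_{12}\le0.7$ from $B_{12}\ge1.5$ needs messages of $d^2/C^R$ bits, for an absolute constant $C$ (Theorem 8). Quantized subspace iteration uses $O(d^2e^{-cR}+d\log d)$ bits (Theorem 1).

**Consequences for Client Selection.** These two cases lie on opposite sides of the decision made in [1]. With model-sized messages, making that decision costs as many rounds as training on all clients to inverse-polynomial accuracy (Remark 1). With four clients, every constant approximation factor is hard (Remark 2).

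**Proof Technique.** We plant a common direction in the clients' data. A protocol can learn many bits about this direction, so bounding that information does not show that its *presence* stays hidden. We show instead that, once suitable extra information is published, every protocol leaves the direction with a nearly Gaussian posterior.

## 2 Related Works

**Heterogeneity in FL.** Selection schemes estimate heterogeneity from gradients [2], preliminary training [3] or covariances [1]. Convergence theory under Hessian similarity [4, 5, 6] treats the similarity constant as a parameter of the problem. We know of no previous study of the rounds needed to measure it.

**Lower bounds for restricted messages.** Non-adaptive linear sketches of the operator norm need $\Omega(d^2)$ measurements [7]. Logarithmically many matrix–vector products are needed for principal component analysis [8]. The closest earlier trade-off is due to Kacham and Woodruff [9]: recovering a planted low-rank matrix from $k$ linear measurements per round, with constant success probability, takes $\Omega(\log(d^2/k)/\log\log d)$ rounds. Our bound allows arbitrary messages, holds for detection, and has no $\log\log d$ loss.

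**Lower bounds for arbitrary messages.** Quadratic bounds are known for one-way or one-pass algorithms that output a null vector [10] or a top eigenvector [11]. Our hard instance is an average-case form of the subspace distance problem of [12]. A vector shared by several players also appears in [11].

**Techniques.** Publishing extra information to restore regularity follows query-to-communication lifting [13]. Lemma 2 is in the spirit of the measure decompositions of Austin [14] and Eldan [15], and uses the envelope description of strong data processing [16]. Lemma 3 rests on a Stein-kernel inequality of [17]. The upper bound is standard subspace iteration [18] with rounding.

In summary, the earlier superlinear bounds known to us either restrict the messages or allow no interaction.

## 3 Motivation

Take two clients with round delays $\tau_1<\tau_2$. The subset rule of [1] minimizes a predicted runtime $g(S)$, which here is

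$$g(\{1\})=\frac{\tau_1}{1-B_{12}^2/2},\qquad g(\{1,2\})=\tau_2 .$$

If $B_{12}\le0.7$ and $\tau_2\ge\frac43\tau_1$, it drops the slow client. If $B_{12}\ge1.5$, both bounded heterogeneity conditions [1, Assumptions 3 and 4] fail, and the guarantee for the fast client alone is lost. The server has three evident options.

| Option | Rounds | Numbers per message |
|---|---|---|
| (a) Collect the covariances | $1$ | order $d^2$ |
| (b) Run the power method | $O(\log d)$ | $d$ |
| (c) Skip selection and run gradient descent | $O(\log(1/\epsilon))$ | $d$ |

Here the condition numbers are bounded, and $\epsilon$ is the relative training error.

**Findings and Key Insights.** For fixed $\epsilon$ and large $d$, option (c) finishes training with fewer bits than (a) and fewer rounds than (b). A warm-up no costlier than training would have to combine the rounds of (a) with the messages of (b). We rule this out.

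## 4 Problem Setting

Client $i\in[m]$ has the loss $f_i(w)=\frac12(w-w_i^\star)^\top A_i(w-w_i^\star)$ on $\mathbb R^d$, and $A=\frac1m\sum_iA_i$. The server holds no data.

**Assumption 1 (Conditioning).** $I\preceq A_i\preceq\kappa I$ for every $i$.

**Definition 1 (Protocol).** An $(R,b)$-protocol, with $R,b\ge1$, has $R$ rounds. In each round the server sends messages of any length, and every client replies with at most $b$ bits. A reply may be any measurable function of the client's data, the earlier messages and shared randomness.

*Notation:* $\|\cdot\|$ is the operator norm, and $|\cdot|$ is the Euclidean or Frobenius norm. We write $\gamma$ for the standard Gaussian law in any dimension and $\phi_\Sigma$ for the density of $N(0,\Sigma)$. Relative entropy is $\mathrm{KL}$, and the quadratic Wasserstein distance is $\mathsf W_2$. Inside these, a random variable stands for its law. The *score* of a density $p$ is $\nabla\log p$. For a subspace $W$, $P_W$ is the orthogonal projection, and matrix subscripts $W,\perp$ refer to blocks in $W\oplus W^\perp$.

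## 5 The Cost of Measuring Heterogeneity

We give a protocol first and then the matching lower bound. Proofs are in the Appendix.

### 5.1 Upper Bound

> **Algorithm 1: `SubspaceWarmup`** (pair $i,j$, block size $k$, depth $\ell$)
> 1. Fix a polynomial $p$ that approximates $1/x$ on $[1,\kappa]$, and let $M=(A_i-A_j)p(A)$.
> 2. Draw a standard Gaussian matrix $Z\in\mathbb R^{d\times k}$.
> 3. Compute $Z'=(M^\top M)^\ell Z$, using one round of rounded replies for each multiplication by $A$ or $A_i-A_j$.
> 4. Return $(\|Z'\|/\sqrt k)^{1/(2\ell)}$.

**Theorem 1.** *Fix $m,\kappa$ and $\epsilon>0$. There are $c,C>0$ such that, under Assumption 1 and for every $R$, some $(R,b)$-protocol with $b\le C(d^2e^{-cR}+d\log d)$ estimates $B_{ij}$ within $\pm\epsilon$ with probability at least $2/3$.*

### 5.2 Lower Bound

Fix $\alpha,s\in(0,1/4]$ and let $n=\lceil\alpha d\rceil$. In this subsection and its proofs, $c$ and $C$ are positive constants that depend only on $\alpha$ and $s$. For $X\in\mathbb R^{d\times n}$ put

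$$\Sigma(X)=s^2I+(1-s^2)XX^\top/n,\qquad p_0=\mathbb E_{X\sim\gamma}\,\phi_{\Sigma(X)}.$$

**Definition 2 (Planted Direction).** Under $\mathbb P_0$, the matrices $X_1,X_2$ are independent with law $\gamma$. Under $\mathbb P_1$, the triple $(X_1,X_2,v)$ has density

$$\phi_{\Sigma(X_1)}(v)\,\phi_{\Sigma(X_2)}(v)/p_0(v)$$

with respect to $\gamma\otimes\gamma\otimes dv$. In both cases client $i$ receives $Y_i=\sqrt{1-s^2}\,X_i+sN_i$, with independent $N_i\sim\gamma$.

Under $\mathbb P_1$, each $X_i$ still has law $\gamma$, and $v\mid X_i\sim N(0,\Sigma(X_i))$. Neither client alone can tell the two laws apart, but $v$ lies close to both of their column spaces.

We need two general tools. Call a law $\nu$ *concentrated* if every integrable, locally Lipschitz $f$ satisfies

$$\mathbb E_\nu|f-\mathbb E_\nu f|\le C\,\mathbb E_\nu|\nabla f|,\qquad \log\mathbb E_\nu e^{f-\mathbb E_\nu f}\le C\|f\|_{\rm Lip}^2. \tag{1}$$

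Conditioning on a message can destroy concentration. The first tool restores it at a constant factor in information. Let $\mathcal S\mu$ be the law of $\sqrt{1-s^2}\,Y+sN$ for independent $Y\sim\mu$ and $N\sim\gamma$.

**Lemma 2 (Restoring Concentration).** *In any dimension, a compactly supported law $\mu$ with $\mathrm{KL}(\mu\|\gamma)<\infty$ is a finite mixture $\sum_z\omega_z\mu_z$ in which every $\mathcal S\mu_z$ is concentrated and*
$$\sum_z\omega_z\mathrm{KL}(\mu_z\|\gamma)\le 2s^{-2}\,\mathrm{KL}(\mu\|\gamma).$$

The second tool says that a mixture of centered Gaussians with concentrated covariance is itself nearly Gaussian.

**Lemma 3 (Gaussian Mixtures).** *Let $\nu$ be concentrated. Let $G(x)$ be symmetric matrices of order at most $2d$, with $cI\preceq G(x)\preceq CI$ and $|G(x)-G(x')|\le C|x-x'|/\sqrt d$. For any random pair $(X,z)$, put $\beta=\mathbb E\,\mathrm{KL}(z\mid X\,\|\,N(0,G(X)))$. Then*
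$$\mathrm{KL}\big(z\,\|\,N(0,\mathbb E_\nu G)\big)\le C\big(1+\beta+\mathrm{KL}(X\|\nu)/d\big).$$

Now view a deterministic $(R,b)$-protocol as $T=2R$ alternating public messages. Set $\delta=C_*^{-T}$ for a large constant $C_*$, and assume

$$b\le\delta^8d^2,\quad\text{which implies}\quad d\ge\delta^{-4}.$$

The letter $K$ denotes a quantity of the form $C^T$, with $C$ independent of $C_*$. Thus $K\sqrt\delta$ is as small as we wish.

For the analysis, we give client $i$ the matrix $X_i$ as well and make it publish more. It maintains subspaces $\mathcal W_i\subseteq\mathbb R^d$ and $\mathcal U_i\subseteq\mathbb R^n$, initially zero. Everything in $X_i$ and $Y_i$ is public except the hidden blocks

$$X_i^h=P_{\mathcal W_i^\perp}X_iP_{\mathcal U_i^\perp},\qquad Y_i^h=P_{\mathcal W_i^\perp}Y_iP_{\mathcal U_i^\perp}.$$

Let $\mu_i$ and $\nu_i$ be the laws of $Y_i^h$ and $X_i$ **under $\mathbb P_0$**, given the current extended transcript. Define

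$$\bar\Sigma_i=\mathbb E_{\nu_i}\Sigma(X),\qquad p_i=\mathbb E_{\nu_i}\phi_{\Sigma(X)}.$$

> **Algorithm 2: `ExtendedTurn`** (speaker $i$, other client $j$)
> 1. Let $W$ be the span of the eigenvectors of $\bar\Sigma_j$ with eigenvalues outside $[1-\delta,1+\delta]$.
> 2. Add $W$ to $\mathcal W_i$ and publish the newly exposed parts. Then add $X_i^\top W$ to $\mathcal U_i$ and publish again. Now $\Sigma(X_i)P_W$ is public.
> 3. Halt if $\|Y_i\|>2\sqrt d$, if $\|X_i-X_i^h\|>4\sqrt d$, or if $\|(\Sigma(X_i)-\bar\Sigma_i)_{WW}\|>\sqrt\delta$. Here $\bar\Sigma_i$ is its value at the start of the turn.
> 4. Publish the message of the original protocol.
> 5. Decompose the current $\mu_i$ by Lemma 2. Publish a label $z$, drawn with probability $\omega_z\frac{d\mu_z}{d\mu_i}(Y_i^h)$.
> 6. Halt if now $\mathrm{KL}(\mu_i\|\gamma)>\delta^6d^2$.

A transcript is *live* if it has not halted. Each published item depends on the data of only one client. Under $\mathbb P_0$ the clients therefore stay independent given the transcript, and a turn of $i$ leaves $\nu_j$ unchanged. It follows that under $\mathbb P_1$, given the transcript,

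$$(X_i,v)\ \text{ has law proportional to }\ \nu_i(dX)\,\phi_{\Sigma(X)}(v)\,\frac{p_j(v)}{p_0(v)}\,dv. \tag{2}$$

If $p_0,p_1,p_2$ were Gaussian, the posterior of $v$ would have inverse covariance $\bar\Sigma_1^{-1}+\bar\Sigma_2^{-1}-I$. The next lemma shows that this matrix degenerates by at most a constant factor per turn.

**Lemma 4 (Live Transcripts).** *Under $\mathbb P_0$, the probability of halting is at most $K\delta$. For a live transcript after $t$ turns:*

1. *Each $\nu_i$ is concentrated, $s^2I\preceq\bar\Sigma_i\preceq CI$, and at most $\delta^3d$ eigenvalues of $\bar\Sigma_i$ lie outside $[1-\delta,1+\delta]$.*
2. *$\bar\Sigma_1^{-1}+\bar\Sigma_2^{-1}-I\succeq C^{-t}I$.*

The central step shows that the $p_i$ do behave like Gaussians, with an error that does not grow with the message length.

**Lemma 5 (Nearly Linear Scores).** *After $t$ turns, each live transcript determines symmetric matrices $\Lambda_1,\Lambda_2$ such that, with $r_i(v)=\nabla\log p_i(v)+\Lambda_iv$,*
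$$\|\Lambda_i-\bar\Sigma_i^{-1}\|\le C^t\delta,\qquad \mathbb E_1\big[|r_i(v)|^2;\ \text{live}\big]\le C^t .$$

These two lemmas imply that the likelihood ratio has a small gradient in the next speaker's data. By concentration it is then almost constant, so nothing the speaker says can move it much.

**Lemma 6 (One Turn).** *Let $Z_t$ be the likelihood ratio $d\mathbb P_1/d\mathbb P_0$ of the extended transcript after $t$ turns. Then $\mathbb E_0|Z_{t+1}-Z_t|\le K\delta$.*

**Theorem 7.** *There is $C=C(\alpha,s)$ such that, for every $(R,b)$-protocol with $b\le d^2/C^R$, the laws of its transcript under $\mathbb P_0$ and $\mathbb P_1$ are within $1/10$ in total variation.*

## 6 Interpreting the Bound for Client Selection

Let $P_i$ project onto the column space of $Y_i$. The proof of the next theorem shows that, with probability $1-e^{-cd}$,

$$\|P_1P_2\|\le10\sqrt\alpha\ \text{ under }\mathbb P_0,\qquad |(I-P_i)v|\le2s|v|\ \ (i=1,2)\ \text{ under }\mathbb P_1. \tag{3}$$

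Building covariances from these projections gives our main result.

**Theorem 8.** *Let $m=2$ and $\kappa=8$. Suppose an $(R,b)$-protocol distinguishes $B_{12}\le0.7$ from $B_{12}\ge1.5$ with probability at least $2/3$ on all inputs satisfying Assumption 1. Then $b\ge d^2/C^R$ for an absolute constant $C$. Consequently, for $Cd\log d\le b\le d^2/2$, the optimal number of rounds is $\Theta(\log(d^2/b))$.*

**Remark 1 (Runtime).** Let messages have $d\,\mathrm{polylog}(d)$ bits, and let $4/3\le\tau_2/\tau_1\le d^{0.9}$. The decision of Section 3 then takes worst-case time $\Omega(\tau_2\log d)$, even if some rounds select only the fast client. Indeed, in time $\tau_2\log d$ that client sends at most $d^{1.95}$ bits, for large $d$. If $R$ rounds involve the slow client, merging consecutive fast rounds gives a $(2R+1,d^{1.95})$-protocol. By comparison, training on both clients takes time $O(\tau_2\log(1/\epsilon))$.

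**Remark 2 (Any Constant Factor).** Fix $N\ge16$. Take $A_i=I+N(I-P_i)$ for $i=1,2$, together with $A_3=I$ and $A_4=2I$. Then $B_{34}=1/\lambda_{\min}(A)$. For small $\alpha$ and $s$, (3) and $\|P_1+P_2\|\le1+\|P_1P_2\|$ give $B_{34}\le8/N$ under $\mathbb P_0$ and $B_{34}\ge2/3$ under $\mathbb P_1$. So any constant approximation factor needs $d^2/C^R$ bits, with $C$ and $\kappa$ depending on the factor.

**Remark 3 (Streaming).** Stream orthonormal bases of the two column spaces. Their second-moment matrix is $P_1+P_2$, and a $p$-pass algorithm gives a protocol with $2p$ rounds. For any fixed $\epsilon\in(0,1/2)$, distinguishing top eigenvalue at most $1+\epsilon$ from at least $2-\epsilon$ therefore needs $d^2/C_\epsilon^{\,p}$ bits of memory.

## 7 Conclusion

Collecting whole covariance matrices, suitably rounded, is optimal up to a constant factor among constant-round warm-ups. With shorter messages, subspace iteration uses the optimal order of rounds. These are worst-case statements. They do not obstruct selection when $d^2$ is small compared with the model, as can happen for last-layer features of a large network. We have not determined the best constant in the exponent, or its dependence on $\kappa$ and the accuracy.

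## References

1. Harshvardhan, X. Yu, T. Šimunić Rosing, A. Mazumdar. Client selection in federated learning with data heterogeneity and network latencies. arXiv:2504.01921.
2. R. Balakrishnan et al. Diverse client selection for federated learning via submodular maximization. ICLR 2022.
3. B. Luo et al. Tackling system and statistical heterogeneity for federated learning with adaptive client sampling. INFOCOM 2022.
4. Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS 2015.
5. D. Kovalev et al. Optimal gradient sliding and its application to distributed optimization under similarity. arXiv:2205.15136.
6. Z. Tovmasyan et al. SCAFFOLD under Hessian similarity: sharp convergence rates. arXiv:2610.35663.
7. Y. Li, D. Woodruff. Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings. RANDOM 2016.
8. M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. arXiv:1804.01221.
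9. P. Kacham, D. Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281.
10. Y. Dagan, G. Kur, O. Shamir. Space lower bounds for linear prediction in the streaming model. arXiv:1902.03498.
11. E. Price, Z. Xun. Spectral guarantees for adversarial streaming PCA. arXiv:2408.10332.
12. R. Raz, A. Shpilka. On the power of quantum proofs. CCC 2004.
13. M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. FOCS 2017.
14. T. Austin. Measure concentration and the weak Pinsker property. Publ. Math. IHÉS, 2018.
15. R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab. Theory Relat. Fields, 2020.
16. V. Anantharam, A. Gohari, S. Kamath, C. Nair. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133.
17. M. Ledoux, I. Nourdin, G. Peccati. Stein's method, logarithmic Sobolev and transport inequalities. Geom. Funct. Anal., 2015.
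18. M. Gu. Subspace iteration randomization and singular value problems. SIAM J. Sci. Comput., 2015.
19. D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
20. R. Vershynin. *High-Dimensional Probability.* Cambridge, 2018.

## Appendix A: Proofs

We use the following standard facts.

- **(F1)** $\log\mathbb E_\nu e^f=\sup_\mu\{\mathbb E_\mu f-\mathrm{KL}(\mu\|\nu)\}$.
- **(F2)** (Talagrand and log-Sobolev inequalities [19].) If $0\prec G\preceq\lambda I$, then $\mathsf W_2^2(p,\phi_G)\le2\lambda\,\mathrm{KL}(p\|\phi_G)\le\lambda^2\,\mathbb E_p|\nabla\log p(v)+G^{-1}v|^2$. Also $\mathrm{KL}(\mathcal S\mu\|\gamma)\le(1-s^2)\mathrm{KL}(\mu\|\gamma)$.
- **(F3)** [19] A density $e^{-U}$ with $\nabla^2U\succeq I$ satisfies the two inequalities in (1), with constants $2$ and $1/2$.
- **(F4)** [17, Proposition 3.1] If $\mathbb E[y\,f(y)]=\mathbb E[\tau(y)\nabla f(y)]$ for all smooth test functions $f$, then $\mathsf W_2^2(y,\gamma)\le\mathbb E|\tau(y)-I|^2$.
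- **(F5)** [20] The singular values of a standard Gaussian $d\times n$ matrix lie within $\sqrt n+u$ of $\sqrt d$ with probability at least $1-2e^{-u^2/2}$. A $d\times k$ matrix, $k\le d$, with independent centered entries in $[-1,1]$ has norm $O(\sqrt d)$ with probability at least $1-e^{-d}$.

### A.1 Proof of Theorem 1

Constants here depend on $m,\kappa,\epsilon$, and we may assume that $d$ is large. Clients round each entry of a reply to a multiple of $\theta$, independently and without bias. By (F5), the error has norm at most $C\theta\sqrt d$. A $d\times k$ reply of operator norm at most $L\sqrt d$ has Frobenius norm at most $L\sqrt{dk}$, so it can be encoded in $O(dk\log(2+L/\theta))$ bits.

For bounded $R$, each client sends $A_i$ with $\theta=c/\sqrt d$. This takes $O(d^2)$ bits and determines $B_{ij}$ within $\epsilon$.

Otherwise run Algorithm 1. Choose $p$ of constant degree so that $\|M-(A_i-A_j)A^{-1}\|\le\epsilon/3$. The algorithm takes $O(\ell)$ rounds. Let $k=\lceil de^{-c_0\ell}\rceil$. Testing against a top eigenvector of $M^\top M$ and using (F5), we get with probability at least $0.9$

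$$\tfrac1{20}\sqrt k\,\|M\|^{2\ell}\le\|(M^\top M)^\ell Z\|\le3\sqrt d\,\|M\|^{2\ell}.$$

For small $c_0$ and large $\ell$, the unrounded output is thus within $\epsilon/3$ of $\|M\|$.

All replies have norm at most $C^\ell\sqrt d$, and rounding changes $Z'$ by at most $C^\ell\theta\sqrt d$. Some $\theta=e^{-O(\ell)}$ makes this at most $\sqrt k(\epsilon/3)^{2\ell}$, which changes the output by at most $\epsilon/3$. Each reply has $O(\ell dk)$ bits. Take $\ell=\min\{\lfloor cR\rfloor,\lceil c_0^{-1}\log d\rceil\}$. ∎

### A.2 Proof of Lemma 2

Cut the support of $\mu$ into finitely many cells $e$ of diameter at most $s/2$, discarding null cells. Let $\mu^e$ be $\mu$ conditioned on $e$. For a probability vector $w$, put $\mu_w=\sum_ew_e\mu^e$ and

$$J(w)=\mathrm{KL}(\mathcal S\mu_w\|\gamma)-\eta\,\mathrm{KL}(\mu_w\|\gamma),\qquad\eta=1-s^2/2.$$

The function $J$ is continuous on the simplex. By Carathéodory's theorem, some finite representation $\mu=\sum_z\omega_z\mu_{w_z}$, with all $\omega_z>0$, maximizes $\sum_z\omega_zJ(w_z)$. Since this is a compact finite-dimensional problem, the maximizer can be chosen measurably in Algorithm 2.

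The trivial representation has value at least $-\mathrm{KL}(\mu\|\gamma)$. By (F2), $J(w)\le-\frac{s^2}2\mathrm{KL}(\mu_w\|\gamma)$. Together these give the entropy bound.

Fix $w=w_z$. Draw $e\sim w$ and $X\sim\mathcal S\mu^e$, so that $X$ has law $\nu=\mathcal S\mu_w$. For $w'\ll w$ and small $u>0$, write $w=uw'+(1-u)w''$. This further split cannot increase the objective, which means

$$u\,\mathrm{KL}(\mathcal S\mu_{w'}\|\nu)+(1-u)\mathrm{KL}(\mathcal S\mu_{w''}\|\nu)\le\eta\big[u\,\mathrm{KL}(w'\|w)+(1-u)\mathrm{KL}(w''\|w)\big].$$

The last divergence is $O(u^2)$. Dividing by $u$ and letting $u\to0$ gives

$$\mathrm{KL}(\mathcal S\mu_{w'}\|\nu)\le\eta\,\mathrm{KL}(w'\|w). \tag{4}$$

The negative log-density of $\mathcal S\mu^e$ has Hessian at least $(s^{-2}-s^{-4}(s/2)^2)I\succeq I$. So (F3) applies given $e$.

*First inequality in (1).* Take $w'=(1+uh)w$ in (4), with $\mathbb E_wh=0$, and expand to second order in $u$. This gives $\mathrm{Var}(\mathbb E[h\mid X])\le\eta\,\mathrm{Var}(h)$. By adjointness, $\mathrm{Var}(\mathbb E[g\mid e])\le\eta\,\mathrm{Var}(g)$ for $g=g(X)$. Hence $\mathrm{Var}(g)\le2s^{-2}\,\mathbb E\,\mathrm{Var}(g\mid e)$.

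Apply this to $g=\mathbf 1\{f>u\}$ and integrate over $u$. Let $X'$ be an independent copy of $X$, and let $X''$ be a copy that is independent given $e$. Then

$$\mathbb E|f-\mathbb Ef|\le\mathbb E|f(X)-f(X')|\le2s^{-2}\,\mathbb E|f(X)-f(X'')|\le8s^{-2}\,\mathbb E|\nabla f|.$$

*Second inequality in (1).* Let $f$ be centered and 1-Lipschitz. Put $\bar f=\mathbb E[f\mid e]$ and $\psi(u)=\log\mathbb Ee^{uf}$ for $u>0$. By (F1) and (4),

$$\eta u\,\mathbb E_{w'}\bar f\le\psi(\eta u)+\eta\,\mathrm{KL}(w'\|w).$$

Optimizing over $w'$ yields $\log\mathbb Ee^{u\bar f}\le\psi(\eta u)/\eta$. With (F3), we obtain

$$\frac{\psi(u)}u\le\frac{\psi(\eta u)}{\eta u}+\frac u2 .$$

Iterate and use $\psi'(0)=0$ to conclude that $\psi(u)\le u^2/s^2$. ∎

### A.3 Proof of Lemma 3

Choose a constant $\sigma>0$ with $G\succeq2\sigma^2I$. Put $G^\circ=G-\sigma^2I$ and $\bar G^\circ=\mathbb E_\nu G^\circ$.

First consider the exact mixture $y'\mid X\sim N(0,G^\circ(X))$. Gaussian integration by parts shows that $\tau(y')=\mathbb E[G^\circ(X)\mid y']$ satisfies the identity in (F4). Applying (1) and (F1) to linear functionals of $G^\circ$ gives

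$$|\tau(y')-\bar G^\circ|^2\le\frac Cd\,\mathrm{KL}(X\mid y'\,\|\,\nu).$$

The mean of this divergence is $\mathrm{KL}(X\|\nu)+I(X;y')$, and $I(X;y')\le\mathbb E\,\mathrm{KL}(N(0,G^\circ(X))\|\gamma)\le Cd$. After whitening by $\bar G^\circ$, (F4) gives

$$\mathsf W_2^2(y',N(0,\bar G^\circ))\le C(1+\mathrm{KL}(X\|\nu)/d).$$

Now write $z=y+\sigma g$. Given $(X,z)$, draw $(y,g)$ from $N(0,G^\circ(X))\otimes\gamma$ conditioned on this sum. The law of $(y,g)$ given $X$ then has mean divergence $\beta$ from that product. By the chain rule, convexity and (F2),

$$\mathsf W_2^2(y,y')\le C\beta,\qquad\mathbb E\,\mathrm{KL}(g\mid y\,\|\,\gamma)\le\beta.$$

Couple $y$ optimally to $y''\sim N(0,\bar G^\circ)$, independently of $g$ given $y$. For any law $\mu$ with mean $\bar\mu$,

$$\mathrm{KL}(\mu\|N(x,I))=\mathrm{KL}(\mu\|\gamma)-\langle x,\bar\mu\rangle+|x|^2/2\le2\,\mathrm{KL}(\mu\|\gamma)+|x|^2 .$$

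Joint convexity of relative entropy now gives

$$\mathrm{KL}(z\|N(0,\mathbb E_\nu G))\le\mathbb E\,\mathrm{KL}\big(z\mid y,y''\,\|\,N(y'',\sigma^2I)\big)\le2\beta+\sigma^{-2}\mathbb E|y-y''|^2 .$$

The triangle inequality for $\mathsf W_2$ finishes the proof. ∎

### A.4 Proof of Lemma 4

All probabilities in this proof are under $\mathbb P_0$. A client that has not spoken has $\nu_i=\gamma$ and $\bar\Sigma_i=I$, so part 1 holds for it.

*Concentration and norms.* Write $X_i=\sqrt{1-s^2}\,Y_i+sN_i'$, with $N_i'\sim\gamma$ independent of $Y_i$. The transcript depends on $N_i'$ only through linear measurements, each chosen from the preceding transcript. Its hidden block therefore remains standard Gaussian and independent of $Y_i$. Thus $\nu_i$ is a translate of $\mathcal S\mu_i$, which is concentrated after step 5.

Step 3 and (F5) give $\mathbb E_{\nu_i}\|X\|^4\le Cd^2$ and $\nu_i(\|X\|>8\sqrt d)\le e^{-cd}$. In particular, $\bar\Sigma_i\preceq CI$.

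*Few outlying eigenvalues.* Suppose all the $\mathcal W_i,\mathcal U_i$ have dimension at most $k$. Couple $Y_i^h$ optimally to a standard Gaussian block $N$. By (F2) and step 6,

$$\big|\mathbb E[Y_i^hY_i^{h\top}-NN^\top]\big|\le C\sqrt{d\,\mathrm{KL}(\mu_i\|\gamma)}\le C\delta^3d^{3/2}.$$

Here $\mathbb ENN^\top=(n-\dim\mathcal U_i)P_{\mathcal W_i^\perp}$, and the public matrix $X_i-X_i^h$ has rank at most $2k$. So $\bar\Sigma_i-I$ is a sum of three matrices: one of rank at most $5k$, one of operator norm at most $k/n$, and one of squared Frobenius norm at most $C\delta^6d$.

If $k/n\le\delta/2$, at most $5k+C\delta^4d$ of its eigenvalues exceed $\delta$ in absolute value. A turn therefore replaces $k$ by at most $6k+C\delta^4d$. By induction, both $k$ and the number of outlying eigenvalues stay below $K\delta^4d\le\delta^3d$. This proves part 1.

*Halting.* At the start of a turn of client $i$, define

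$$\mathcal G=\{X:\ \|X\|\le8\sqrt d,\ \ \|(\Sigma(X)-\bar\Sigma_i)_{WW}\|\le\sqrt\delta\}.$$

For a unit vector $w$, the function $|X^\top w|$ is 1-Lipschitz and has second moment at most $Cd$. By (1), the event $|w^\top(\Sigma(X)-\bar\Sigma_i)w|>\sqrt\delta/2$ has $\nu_i$-probability at most $Ce^{-c\delta d}$. The unit sphere of $W$ has a $1/4$-net of size at most $9^{\delta^3d}$. A union bound gives

$$\nu_i(\mathcal G^c)\le e^{-c\delta d}. \tag{5}$$

With (F5), step 3 halts with probability at most $\delta$ per turn.

Next consider the expectation of $\mathrm{KL}(\mu_i\|\gamma)$, counted as zero after a halt. Step 2 does not increase it, by the chain rule, because the exposed coordinates of $X_i$ add only independent noise to those of $Y_i$. Steps 3 and 4 add at most $Cb$. Step 5 multiplies it by at most $C$. It is thus at most $Kb$, and Markov's inequality bounds the probability of halting in step 6 by $K\delta^2$.

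*Part 2.* For $\Sigma\succ0$ and a vector $v$, put

$$a=P_Wv,\qquad\xi=P_{W^\perp}v-\Sigma_{\perp W}\Sigma_{WW}^{-1}a,\qquad\Psi=\Sigma_{\perp\perp}-\Sigma_{\perp W}\Sigma_{WW}^{-1}\Sigma_{W\perp}.$$

The Schur complement identity reads

$$v^\top\Sigma^{-1}v=a^\top\Sigma_{WW}^{-1}a+\xi^\top\Psi^{-1}\xi. \tag{6}$$

Let $\Theta=P_W(I-\bar\Sigma_j^{-1})P_W$, so that $\|I-\bar\Sigma_j^{-1}-\Theta\|\le2\delta$. Suppose that before the turn $\bar\Sigma_i^{-1}+\bar\Sigma_j^{-1}-I\succeq\lambda I$, where $1/K\le\lambda\le1$. We claim that every $\Sigma$ with $s^2I\preceq\Sigma\preceq CI$ and $\|(\Sigma-\bar\Sigma_i)_{WW}\|\le C\sqrt\delta$ satisfies

$$\Sigma_{WW}^{-1}-\Theta\succeq\tfrac\lambda2I\ \text{ on }W,\qquad\Sigma^{-1}+\bar\Sigma_j^{-1}-I\succeq c\lambda I. \tag{7}$$

Apply (6) to $\bar\Sigma_i$ with $\xi=0$. This gives $((\bar\Sigma_i)_{WW})^{-1}-\Theta\succeq(\lambda-2\delta)I$ on $W$. Replacing $\bar\Sigma_i$ by $\Sigma$ costs at most $C\sqrt\delta$, which proves the first claim. Applying (6) to $\Sigma$ then gives

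$$v^\top(\Sigma^{-1}-\Theta)v\ge\tfrac\lambda2|a|^2+c|\xi|^2\ge c\lambda|v|^2 .$$

Subtracting $2\delta|v|^2$ proves the second claim, with a smaller $c$.

If the transcript stays live, the new $\bar\Sigma_i$ qualifies as $\Sigma$, since its $WW$ block is the public matrix tested in step 3. Induction from $\lambda=1$ completes the proof. ∎

### A.5 Proof of Lemma 5

The density $p_0$ is the mixture of $N(0,\vartheta I)$ over $\vartheta=s^2+(1-s^2)|u|^2$, where $u\sim N(0,I_n/n)$. Hence $r_0(v):=\nabla\log p_0(v)+v$ equals $\mathbb E[1-1/\vartheta\mid v]\,v$, and

$$\mathbb E_1|r_0|^2\le d\,\mathbb E[(\vartheta-1)^2/\vartheta]\le C.$$

This gives the initial bound with $\Lambda_i=I$, up to a constant that we absorb in $C^t$. Since $\vartheta$ is unbounded, $1/p_0$ grows more slowly than $e^{c|v|^2}$ for every $c>0$. This justifies the differentiations under the integral sign here and in A.6.

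Consider a turn of client $i$, and fix a live transcript at its end. The objects $p_j,\Lambda_j,r_j$ are unchanged. Put $\delta'=\delta+\|\Lambda_j-\bar\Sigma_j^{-1}\|$, which is at most $K\delta$ by induction. Below, $\mathbb E$ refers to the posterior (2).

*Step 1: integrate out the directions in $W$.* Use the coordinates $(a,\xi)$ of (6) for $\Sigma(X_i)$. Because $\Sigma(X_i)P_W$ is public, we have $v=L(a,\xi)$ for a public linear map with $\|L\|,\|L^{-1}\|\le C$. Only the Schur complement $\Psi(X)\succeq s^2I$ remains random. Thus

$$p_i(v)=\phi_{\Sigma_{WW}}(a)\,q(\xi),\qquad q=\mathbb E_{\nu_i}\phi_{\Psi(X)}.$$

The posterior is proportional to $\nu_i(dX)\,\phi_{\Psi(X)}(\xi)H(a,\xi)$, where $H=\phi_{\Sigma_{WW}}(a)\,p_j(v)/p_0(v)$. We have $\nabla\log H=-Q\binom a\xi+\rho$, with

$$Q=\operatorname{diag}(\Sigma_{WW}^{-1},0)+L^\top(\Lambda_j-I)L,\qquad\rho=L^\top(r_j-r_0).$$

The matrix $Q$ is within $C\delta'$ of $\operatorname{diag}(\Sigma_{WW}^{-1}-\Theta,0)$. By (7), $Q_{aa}\succeq I/K$, and so $\|Q_{\xi a}Q_{aa}^{-1}\|\le1$.

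Let $h(\xi)=\int H\,da$. Then $\nabla\log h=\mathbb E[\nabla_\xi\log H\mid\xi]$ and $\mathbb E[\nabla_a\log H\mid\xi]=0$. Eliminating $\mathbb E[a\mid\xi]$ between these equations gives $\nabla\log h=-\Delta\xi+\rho'$, where

$$\Delta=Q_{\xi\xi}-Q_{\xi a}Q_{aa}^{-1}Q_{a\xi},\qquad\rho'=\mathbb E[\rho_\xi-Q_{\xi a}Q_{aa}^{-1}\rho_a\mid\xi].$$

Therefore $\|\Delta\|\le C\delta'$ and $\mathbb E|\rho'|^2\le C\,\mathbb E|r_j-r_0|^2$. These constants do not depend on the turn.

*Step 2: apply Lemma 3.* Let $\sigma^2=s^2/2$. Adjoin a vector $\zeta$ so that $(X,\zeta,\xi)$ has law proportional to

$$\nu_i(dX)\,\phi_I(\zeta)\,\phi_{\Psi(X)-\sigma^2I}(\xi-\sigma\zeta)\,h(\xi).$$

The factor $h$ does not affect conditioning on $\xi$. Differentiating the Gaussian convolution $q$ therefore gives

$$\mathbb E[\zeta\mid\xi]=-\sigma\nabla\log q(\xi). \tag{8}$$

Let $\hat X$ be the Frobenius projection of $X$ onto $\{\|X\|\le8\sqrt d\}$, and let $\hat\Psi$ be the Schur complement of $\Sigma(\hat X)$. For $z=(\zeta,\xi)$, define $G(X)$ by

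$$z^\top G(X)^{-1}z=|\zeta|^2+(\xi-\sigma\zeta)^\top(\hat\Psi-\sigma^2I)^{-1}(\xi-\sigma\zeta)+\xi^\top\Delta\xi.$$

Since $s^2I\preceq\hat\Psi\preceq CI$ and $\Delta$ is small, $cI\preceq G\preceq CI$. The map $X\mapsto\Sigma(\hat X)$ is $C/\sqrt d$-Lipschitz in Frobenius norm. Inverting well-conditioned matrices and taking blocks preserve this property, so $G$ satisfies the hypotheses of Lemma 3.

Given $X$, the score of $z$ is $-G(X)^{-1}z+(0,\rho')$, up to an error of at most $C|z|\mathbf 1\{\hat X\ne X\}$. Also $\mathbb E[|z|^2\mid X,\xi]\le C(d+|\xi|^2)$. By (F2), the quantity $\beta$ of Lemma 3 satisfies

$$\beta\le C\,\mathbb E|\rho'|^2+C\,\mathbb E[d+|v|^2;\ \hat X\ne X].$$

Jensen's inequality gives $\log p_i(v)\ge-C(d+|v|^2)$, while $\phi_{\Sigma(X)}\le e^{Cd}$. Hence

$$\mathrm{KL}(X\|\nu_i)\le\mathbb E\,\mathrm{KL}(X\mid v\,\|\,\nu_i)=\mathbb E\log\frac{\phi_{\Sigma(X)}(v)}{p_i(v)}\le C\,\mathbb E(d+|v|^2).$$

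Put $\bar G=\mathbb E_{\nu_i}G$ and $D=\mathrm{KL}(z\|N(0,\bar G))$. Apply Lemma 3 and average over live transcripts. Unconditionally, $X_i\sim\gamma$ and $v\mid X_i\sim N(0,\Sigma(X_i))$. So $\mathbb E_1|v|^2=d$, and the clipping term is bounded. We obtain

$$\mathbb E_1[D;\text{ live}]\le C+C\,\mathbb E_1[|r_j|^2;\text{ live}]. \tag{9}$$

*Step 3: read off the score.* The blocks of $G$ satisfy

$$G_{\xi\xi}=(\hat\Psi^{-1}+\Delta)^{-1},\qquad G_{\zeta\xi}=\sigma\hat\Psi^{-1}G_{\xi\xi}=\sigma(I-\Delta G_{\xi\xi}).$$

Under $N(0,\bar G)$, the conditional mean of $\zeta$ given $\xi$ is therefore $\sigma\Lambda'\xi$, where $\Lambda'=\bar G_{\xi\xi}^{-1}-\Delta$ is symmetric. The conditional covariance is at most $CI$. By (8), the chain rule and (F2),

$$\mathbb E|\nabla\log q(\xi)+\Lambda'\xi|^2\le CD.$$

Set $\Lambda_i=L^{-\top}\operatorname{diag}(\Sigma_{WW}^{-1},\Lambda')L^{-1}$. Then $\mathbb E|r_i|^2\le CD$.

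The same formula with $(\mathbb E_{\nu_i}\Psi)^{-1}$ in place of $\Lambda'$ gives $\bar\Sigma_i^{-1}$. Clipping changes $\mathbb E_{\nu_i}\Psi$ by at most $Ce^{-cd}$, so

$$\|\Lambda_i-\bar\Sigma_i^{-1}\|\le C\|\Delta\|+Ce^{-cd}\le C\delta'.$$

Together with (9), this shows that both errors grow by at most a constant factor per turn. ∎

### A.6 Proof of Lemma 6

Halted transcripts do not change, so consider a live transcript before a turn of client $i$. The likelihood ratio of the transcript together with $(X_i,Y_i)$ is

$$F(X_i)=\int\phi_{\Sigma(X_i)}(v)\,p_j(v)/p_0(v)\,dv.$$

We have $Z_t=\mathbb E_{\nu_i}F$, and $Z_{t+1}$ is a conditional expectation of $F$. With $\mathcal G$ as in (5), define the cutoff $\chi(X)=(1-\mathrm{dist}(X,\mathcal G)/\sqrt{\delta d})_+$. It satisfies $|\nabla\chi|\le\delta$. Apply (1) to $\chi F$ and change measure to get

$$\mathbb E_0|Z_{t+1}-Z_t|\le C\,\mathbb E_1\big[\chi|\nabla\log F|;\text{ live}\big]+C\delta+2\,\mathbb P_1(\text{live},\,X_i\notin\mathcal G). \tag{10}$$

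We bound the first and last terms. Lemmas 4 and 5 give $\|\Lambda_l\|\le C$ and $|\Lambda_l-I|\le K\delta\sqrt d$ for $l=1,2$.

*The gradient.* Fix $X$ with $\chi(X)>0$ and write $\Sigma=\Sigma(X)$. Then $\|X\|\le9\sqrt d$, and (7) applies to $\Sigma$. Consequently $G=(\Sigma^{-1}+\Lambda_j-I)^{-1}$ satisfies $0\prec G\preceq KI$, and

$$|G-\Sigma|=|G(I-\Lambda_j)\Sigma|\le K\delta\sqrt d.$$

Given $X$ and the transcript, $v$ has score $-G^{-1}v+r_j-r_0$. By (F2), we can write $v=g+e$ with $g\sim N(0,G)$ and $\mathbb E|e|^2\le K\,\mathbb E[|r_j-r_0|^2\mid X]$. Cauchy–Schwarz gives $|\mathbb E\,ge^\top|^2\le\|G\|\,\mathbb E|e|^2$. So $V=\mathbb E[vv^\top\mid X]$ satisfies $|V-G|\le K+2\,\mathbb E|e|^2$.

Differentiating $F$ gives

$$\nabla\log F=\frac{1-s^2}{n}\,\Sigma^{-1}(V-\Sigma)\Sigma^{-1}X,$$

whose norm is at most $C|V-\Sigma|/\sqrt d$. By Lemma 5, the first term of (10) is at most $K\delta+K/\sqrt d\le K\delta$.

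*The exceptional set.* The posterior $p\propto p_1p_2/p_0$ of $v$ has score $-\Lambda v+r$, where $r=r_1+r_2-r_0$ and $\Lambda=\Lambda_1+\Lambda_2-I$. By Lemmas 4 and 5, $\Lambda\succeq I/K$. Use (F2) once against $\gamma$, and once to couple $p$ with $N(0,\Lambda^{-1})$:

$$\mathrm{KL}(p\|\gamma)\le\mathbb E|(\Lambda-I)v|^2+\mathbb E|r|^2\le K|\Lambda-I|^2+K\,\mathbb E|r|^2.$$

Its integral over live transcripts is at most $K\delta^2d$.

Now factor

$$\frac{p_j}{p_0}=\frac{p_j}{p}\cdot\frac{p}{\phi_I}\cdot\frac{\phi_I}{p_0}.$$

Evaluated at $v$, the first and third factors have $\mathbb P_1$-mean one. Also $\mathbb E_p\log_+(p/\phi_I)\le\mathrm{KL}(p\|\gamma)+1$. Therefore $\mathbb E_1[\log_+(p_j/p_0);\text{ live}]\le K\delta^2d$.

The ratio $p_j(v)/p_0(v)$ is the density of the $\mathbb P_1$-law of (transcript, $X_i$, $v$) with respect to $\mathbb P_0$ extended by $v\sim N(0,\Sigma(X_i))$. Split according to whether it exceeds $e^{c\delta d/2}$, with $c$ from (5). By (5) and Markov's inequality,

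$$\mathbb P_1(\text{live},\,X_i\notin\mathcal G)\le e^{-c\delta d/2}+\frac{K\delta^2d}{c\delta d/2}\le K\delta.\qquad∎$$

### A.7 Proof of Theorem 7

Condition on the shared randomness, so that the protocol is deterministic. Since $Z_0=1$, Lemma 6 bounds the total variation distance between the extended transcripts by $TK\delta$.

A live final transcript contains the original one. By Lemma 4, every event $E$ of the original transcript therefore satisfies

$$\mathbb P_0(E)\le\mathbb P_1(E)+TK\delta+K\delta .$$

For large $C_*$, the error is at most $1/10$. The assumption $b\le\delta^8d^2$ reads $b\le d^2/C_*^{16R}$. ∎

### A.8 Proof of Theorem 8

Because $b\ge1$, we may enlarge $C$ and assume that $d$ is large. We first verify (3).

Under $\mathbb P_0$, given $P_1$, the matrix $P_1Y_2$ is a standard Gaussian $n\times n$ matrix in a basis of the range of $P_1$. By (F5), with probability $1-e^{-cd}$,

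$$\|P_1P_2\|\le\frac{\|P_1Y_2\|}{\sigma_{\min}(Y_2)}\le\frac{3\sqrt n}{\sqrt d/3}\le10\sqrt\alpha .$$

Under $\mathbb P_1$, for each $i$ we can write $v=\sqrt{1-s^2}\,X_iu+sg$. Here $u\sim N(0,I_n/n)$, $g\sim\gamma$, $X_i$ and $N_i$ are independent. Then $v-Y_iu=s(g-N_iu)$. Its norm concentrates at $s\sqrt{2d}$, while $|v|$ concentrates at $\sqrt d$. This proves (3).

Take $\alpha=10^{-8}$ and $s=1/200$. The clients form

$$A_1=2I+6P_1,\qquad A_2=4I-3P_2,$$

which satisfy Assumption 1 with $\kappa=8$. Using $P_i^2=P_i$, one checks that

$$9(A_1-A_2)^2-4A^2=180(P_1P_2+P_2P_1).$$

Since $A\succeq\frac32I$, this gives $B_{12}^2\le\frac49+\frac{160}9\|P_1P_2\|$. So $B_{12}\le0.7$ on the $\mathbb P_0$-event in (3). On the $\mathbb P_1$-event in (3),

$$B_{12}\ge\frac{|(A_1-A_2)v|}{|Av|}\ge\frac{7-18s}{4.5+9s}>1.5 .$$

A protocol as in the statement thus separates $\mathbb P_0$ from $\mathbb P_1$ by at least $1/3-2e^{-cd}>1/10$ in total variation. Theorem 7 gives $b\ge d^2/C^R$. Theorem 1 with $\epsilon=1/3$ gives the matching upper bound on the number of rounds. ∎
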